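\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\al}{\alpha}
\newcommand{\del}{\delta}
\newcommand{\var}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{The Limits of the Tonelli--Morrey Theorem: the Regularity Sets of Polynomial Variational Problems of Order at Least Four Are Exactly the $G_\delta$ Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the minimization over real-valued functions of
$$F(u)=\int_a^b f(t,u(t),u'(t),\dots,u^{(n)}(t))\,dt,$$
where $f$ is a polynomial with $f\ge p^2$ and $f_{pp}\ge2$, and $p$ is its last variable. Growth conditions of Tonelli--Morrey type ensure that all minimizers, on all intervals and for all boundary values, are smooth. We determine how this property can depend on $f$ when no such condition is imposed. If $f$ depends polynomially on a parameter in $\R^m$, the parameters with the property form a $G_\delta$ set. For each $n\ge4$, every $G_\delta$ set arises from a family with real coefficients. For instance, regularity can hold exactly at the irrational values of a parameter. For rational coefficients the property is undecidable when $n\ge4$, and $\Pi^0_2$-complete when $n\ge5$.
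\end{abstract}

\section{Introduction}
Boundary value problems for differential equations are often solved in two steps. One first minimizes an energy functional in a Sobolev space, and then proves that the minimizer is a classical solution. We study the second step for
\begin{equation}
F(u)=\int_a^b f(t,u(t),\dots,u^{(n)}(t))\,dt,\qquad u\in W^{n,2}(a,b),\tag{1-1}
\end{equation}
where $u$ is real-valued. The variables of $f$ are called $t,x_0,\dots,x_{n-1},p$. Let $\cP_n$ be the set of real polynomials with
\begin{equation}
f\ge p^2,\qquad f_{pp}\ge2\qquad\text{on }\R^{n+2}.\tag{1-2}
\end{equation}
A \emph{minimizer} is a function that minimizes $F$ among all functions with the same values of $u,\dots,u^{(n-1)}$ at $a$ and $b$. By the direct method, minimizers exist for all boundary values. We say that $f\in\cP_n$ has the \emph{regularity property} if every minimizer on every compact interval $[a,b]$ lies in $C^{n+1}[a,b]$. By Lemma 2.1, it is equivalent to require that $u^{(n)}$ be bounded, or that $u$ be analytic.

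The Hilbert--Weierstrass theorem gives smoothness of minimizers of class $C^n$. The Tonelli--Morrey theorem gives it for Sobolev minimizers, under growth conditions on $f$ and its derivatives. Khoramian \cite{Kh} formulates both for arbitrary $n$. The members of $\cP_n$ meet all the assumptions on $f$ in \cite[Theorem 3.4]{Kh} except the growth conditions, and \cite[Remark 3.5]{Kh} raises the possibility of doing without these.

They cannot simply be omitted. Ball and Mizel \cite{BM} found singular minimizers for $(x_0^3-t^2)^2p^{14}+\eps p^2$, and Sarychev \cite{Sa} found an autonomous example of second order. Clarke and Vinter \cite{CV90} proved partial regularity for every $n$, together with sufficient conditions for full regularity. More recent sufficient conditions are in \cite{BBM}. For $n=1$, every closed null set is a singular set for some smooth Lagrangian \cite{Da}, whereas singular sets for polynomial Lagrangians are countable \cite{CV86}. Also for $n=1$, Sychev and Mizel \cite{SM} characterized full regularity through the Lipschitz continuity of the value function.

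This leaves the question of an exact criterion that can be read from $f$ itself. For polynomials of a given degree, one might expect finitely many inequalities between the coefficients, or at least an algorithm. We show that for $n\ge4$ neither exists, and we determine how complicated the property is.

A \emph{polynomial family} of order $n$ is a polynomial $f_\al(t,x_0,\dots,p)$ in all its variables, including $\al\in\R^m$, such that $f_\al\in\cP_n$ for every $\al$. Its \emph{regularity set} consists of the $\al$ for which $f_\al$ has the regularity property. We prove the following.
\begin{itemize}
\item For each $n\ge4$, the regularity sets of real polynomial families of order $n$ are exactly the $G_\delta$ subsets of $\R^m$ (Theorem 5.1).
\item For rational coefficients, the regularity property is undecidable for each $n\ge4$ and $\Pi^0_2$-complete for each $n\ge5$, even in bounded degree (Theorem 5.2).
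\end{itemize}
Recall that a set is $\Pi^0_2$ if it is defined by ``for every $i$ there is $j$ such that\dots'', followed by a decidable condition. It is $\Pi^0_2$-complete if, in addition, every $\Pi^0_2$ set reduces to it by a computable map.

The closest analogues known to us concern Lyapunov stability of polynomial vector fields. That problem has no algebraic criterion \cite{Ar} and was recently proved undecidable \cite{Ko}; see also \cite{SLL}, and \cite{DL} for other decision problems about differential equations. In our setting a further difficulty is that a convex Lagrangian imposes no constraint on the competing functions, and all boundary values have to be controlled at once.

Several ingredients come from earlier work. Our Lagrangian is a perturbation of one of Ball--Mizel type, applied to $u^{(n-1)}$. Passing between the branches of an implicit differential equation is familiar from \cite{Ru}, and simulating programs by three-dimensional flows from \cite{AMP}. Scanning all integer tuples with one real variable goes back to Richardson \cite{Ri}. Lemma 4.1 is a uniform version of the auxiliary Lagrangian argument of \cite{CV85,CV90}.

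Section 2 links the regularity of weak solutions to the solvability of an arbitrary second-order algebraic differential equation. Section 3 builds equations whose solvability is governed by Diophantine approximation. Section 4 proves the upper bounds, for every $n\ge1$. Section 5 contains the main theorems.

\section{Regularity of the weak solution and an auxiliary equation}
We write $r=n-1$ and, along a function $u$, we put $z=u^{(r)}$ and $p=u^{(n)}$. The notation $v=O_j(t^c)$ means that $(t\,d/dt)^iv=O(t^c)$ as $t\to0+$ for $0\le i\le j$. Implied constants may depend on $\al$ and on the functions considered. The exponents that we choose never do.

We begin with the classical regularity argument.

\begin{lemma}
Let $f\in\cP_n$ have degree $M$ in $p$, and let $u$ be a minimizer. If $u^{(n)}\in L^M(I)$ on a compact subinterval $I$, then $u$ is analytic on $I$.
\end{lemma}
\begin{proof}
By dominated convergence, $F$ can be differentiated along test functions supported in $I$. The du Bois-Reymond lemma gives
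\begin{equation}
f_p=Q+\sum_{j=1}^n(-1)^{j+1}\mathcal I^jf_{x_{n-j}}\quad\text{a.e. on }I,\tag{2-1}
\end{equation}
where $\mathcal I$ is integration from a fixed point and $Q$ is a polynomial of degree less than $n$. Thus there are absolutely continuous $P_1,\dots,P_n$ with $P_n=f_p$ and $P_j'=f_{x_{j-1}}-P_{j-1}$, where $P_0=0$. Since $f_{pp}\ge2$, the equation $P_n=f_p$ determines $p$ as an analytic function of $(t,x_0,\dots,x_r,P_n)$. Hence $(u,\dots,u^{(r)},P_1,\dots,P_n)$ solves an analytic first-order system on $I$.
\end{proof}

The next lemma uses only finiteness of the energy.

\begin{lemma}
Let $d\ge k\ge8$ be integers and $M=6dk$. Let $z\in W^{1,1}(0,\tau)$ satisfy $z(0)=0$ and
$$J=\int_0^\tau j\,dt<\infty,\qquad j=(z^3-t^2)^{2d}|z'|^M.$$
Then one of the following holds as $t\to0+$:

(A) $z=O(t^{5/6})$;

(B) $z=t^{2/3}+O(t^{k-3})$.\\
If $\tau\le10^{-6}$, $J\le1$ and $z(\tau)>\frac12\tau^{2/3}$, then (B) holds.
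\end{lemma}
\begin{proof}
Where $t\le\frac12$ and $z\le\frac12t^{2/3}$, we have $|z^3-t^2|\ge t^3$. If also $|z'|>t^{-1/6}$, then $tj\ge t^{1+6d-(M-1)/6}|z'|\ge|z'|$. So $|z'|\le t^{-1/6}+tj$ at all such points. For $T\le\frac12$ this gives
\begin{equation}
z\le\tfrac12t^{2/3}\text{ on }(0,T)\quad\Longrightarrow\quad|z(T)|\le\tfrac65T^{5/6}+TJ.\tag{2-2}
\end{equation}

Next let $t$ be small and $|z-t^{2/3}|\ge t^{k-3}$. Then
$$|z^3-t^2|\ge\tfrac34t^{4/3}|z-t^{2/3}|\ge t^{k-1}.$$
If also $|z'|>\frac16t^{-1/3}$, then $j\ge6^{-M}t^{-2d+1/3}|z'|\ge t^{-k}|z'|$. Therefore, for almost all small $t$,
\begin{equation}
|z-t^{2/3}|\ge t^{k-3}\quad\Longrightarrow\quad|z'|\le\tfrac16t^{-1/3}+t^kj.\tag{2-3}
\end{equation}
The function $z-t^{2/3}-t^{k-3}$ vanishes at $0$ and has derivative at most $t^kj$ where it is positive. Hence $z\le t^{2/3}+t^{k-3}+t^kJ$ for small $t$.

Suppose that (B) fails. Then $z(t_1)<t_1^{2/3}-2t_1^{k-3}$ for arbitrarily small $t_1$. Fix $\tau_0$ so small that, on $(0,\tau_0]$, (2-3) holds, $t^3J<1$, and $\frac34t^{2/3}-2t^{k-3}$ increases. If $T\le\tau_0$ and $z<t^{2/3}-t^{k-3}$ on $[t_1,T)$, then
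$$z(T)\le z(t_1)+\tfrac14(T^{2/3}-t_1^{2/3})+T^kJ<T^{2/3}-T^{k-3}.$$
By continuity these inequalities persist up to $T=\tau_0$. Letting $t_1\to0$ gives $z(T)\le\frac14T^{2/3}+T^kJ$. Now (2-2) gives (A).

Finally, suppose that (A) holds under the last hypotheses. There is then a first $T\in(0,\tau)$ with $z(T)=\frac12T^{2/3}$. By (2-2), $\frac12\le\frac65T^{1/6}+T^{1/3}\le0.13$, which is false.
\end{proof}

Let $\Psi\in\Q[\al,s,s^{-1},g,g',g'']$ with $\al\in\R^m$, $m\ge0$, and let $q$ be a positive integer. Write $\Psi[g]$ for the value of $\Psi$ along a function $g(s)$. All such functions are defined on half-lines $[s_0,\infty)$. We call $\al$
\begin{itemize}
\item \emph{solvable} if some $g$ with locally Lipschitz second derivative satisfies $\Psi[g]=0$ and $g,g',g'',g'''=O(s^q)$;
\item \emph{obstructed} if no $g\in C^2$ satisfies $\Psi[g]=O(s)$.
\end{itemize}
The main result of this section converts these properties into statements about minimizers.

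\begin{theorem}
Let $n\ge4$. From $n,\Psi,q$ one can compute a polynomial family $f_\al$ of order $n$, with rational coefficients, such that:

(i) if $\al$ is solvable, $f_\al$ lacks the regularity property;

(ii) if $\al$ is obstructed, $f_\al$ has the regularity property.\\
If $m=1$, one can also compute $f^*\in\cP_{n+1}$, with rational coefficients, such that:

(iii) $f^*$ lacks the property if some $\al$ is solvable, and has it if every $\al$ is obstructed.\\
The degrees are bounded in terms of $n$, $q$ and the degrees of $\Psi$.
\end{theorem}
\begin{proof}
\emph{Step 1: the Lagrangian.} A function $g$ as in the definition of solvability can be smoothed as follows. Mollify it at scale $i^{-l}$ on $[i-1,i+1]$, and glue the results with a partition of unity formed by the integer translates of one smooth function. This changes $g,g',g''$ by $O(s^{q-l})$. Fix $l$ large enough in terms of $q$ and the degrees of $\Psi$. The resulting smooth function $\tilde g$ then satisfies
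\begin{equation}
\Psi[\tilde g]=O(1),\qquad\tilde g(t^{-2})=O_n(t^{-\beta}),\qquad\text{where }\beta=2(q+ln+n).\tag{2-4}
\end{equation}

By counting degrees, choose an integer $\nu$ with the following property. For bounded $\al$ and any $g\in C^3$,
\begin{equation}
g(t^{-2})=O_3(t^{-\beta-4})\ \Longrightarrow\ \Big|\frac d{dt}\Psi[g](t^{-2})\Big|+\big|\partial_\al\Psi[g](t^{-2})\big|=O(t^{-\nu}).\tag{2-5}
\end{equation}
Then fix an even $k\ge\max(8,\nu+4)$. Put $\gamma=r+\frac23$ and $\kappa=\gamma(\gamma-1)\cdots(\gamma-r+1)$, so that $(t^\gamma/\kappa)^{(r)}=t^{2/3}$. To a function $u$ we associate $g$ by
\begin{equation}
g(t^{-2})=t^{-k-\beta}\big(\kappa^3t^{-3r-2}u(t)^3-1\big).\tag{2-6}
\end{equation}
For $s=t^{-2}$ we have $d/ds=-\frac12t^3\,d/dt$. Hence $\Psi[g]=\Phi(\al,t,u,u',u'')$ for some $\Phi\in\Q[\al,t,t^{-1},x_0,x_1,x_2]$. Let
$$B=1+t^{-2r}x_0^2+\Phi^{2k}.$$
Choose $d\ge k$ so large that $t^{2d(k-2)}B$ is a polynomial. With $M=6dk$, define
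\begin{equation}
f_\al=p^2+Ap^M,\qquad A=(x_r^3-t^2)^{2d}+t^{2dk}B.\tag{2-7}
\end{equation}
The polynomial $A$ is nonnegative and vanishes only where $t=x_r=0$. In particular $f_\al\in\cP_n$.

\emph{Step 2: proof of (i).} For small $t>0$ put
$$u(t)=\kappa^{-1}t^\gamma\big(1+t^{k+\beta}\tilde g(t^{-2})\big)^{1/3}.$$
By (2-4), $\kappa t^{-\gamma}u=1+O_n(t^k)$ and $B=O(1)$. Thus $z=t^{2/3}(1+O(t^k))$, $p=O(t^{-1/3})$ and $A=O(t^{2dk})$. It follows that $f_\al=O(t^{-2/3})$ along $u$.

Choose $\tau\le10^{-6}$ so that $F(u)\le1$ on $[0,\tau]$ and $z(\tau)>\frac12\tau^{2/3}$. By Lemma 2.2, the $r$-th derivative of any minimizer with the boundary values of $u$ satisfies (B). It is therefore not Lipschitz.

\emph{Step 3: exclusion of (B) when $\al$ is obstructed.} Let $u$ be a minimizer on $[a,b]$. On compact subintervals where $A>0$ along $u$, we have $p\in L^M$, and Lemma 2.1 applies. So we may assume that $0\in[a,b]$ and $z(0)=0$, and it suffices to bound $p$ near $0$. The substitution $u(t)\mapsto(-1)^ru(-t)$ preserves the functional, since $k+\beta$ is even. Thus we need only consider $t>0$.

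Suppose that $z$ satisfies (B). Let $I=[t,t+\lambda]$ with $t^{k-4}\le\lambda\le t$. Then $\int_Ip\ge c\lambda t^{-1/3}$ for small $t$, with a fixed $c>0$. Jensen's inequality gives $t^{2dk}\int_Ip^M\ge c^M\lambda$. Since $F(u)<\infty$,
\begin{equation}
\min_IB=O(1/\lambda).\tag{2-8}
\end{equation}
Taking $\lambda=t$ shows that $u^2=O(t^{2r-1})$ along a sequence tending to $0$. By Taylor's formula, $u^{(i)}(0)=0$ for all $i<r$. Integrating (B) now gives
\begin{equation}
\kappa t^{-\gamma}u=1+O_r(t^{k-4}).\tag{2-9}
\end{equation}
Since $r\ge3$, the function $g$ in (2-6) satisfies the hypothesis of (2-5).

Now take $\lambda=t^{k-4}$. By (2-5), the oscillation of $\Phi$ along $u$ on $I$ is $O(t^{k-4-\nu})=O(1)$. By (2-8), $\min_I|\Phi|=O(t^{-1/2})$. Thus $\Phi=O(t^{-1/2})$ for all small $t$, that is, $\Psi[g]=O(s^{1/4})$. This contradicts the assumption on $\al$.

\emph{Step 4: proof of (ii).} By Lemma 2.2 and Step 3, $z=O(t^{5/6})$. So $|z^3-t^2|\ge t^2/2$ and $A\ge2^{-2d}t^{4d}$ on some interval $(0,\tau]$. The polynomial $t^{2d(k-2)}B$ does not involve $x_r$. Hence, along $u$,
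$$A_{x_i}=O(A)\quad(i<r),\qquad A_{x_r}=O(z^2t^{-2}A)=O(t^{-1/3}A).$$
In particular, $f_{x_i}\in L^1(0,\tau)$ for $i<r$. Put $P=f_p$, and note that $Ap^M\le|p||P|$. Differentiating (2-1) on $(0,\tau]$, with $\tau$ as the base point, gives
$$|P'|\le C+Ct^{-1/3}|p|\,|P|.$$
The function $t^{-1/3}|p|$ is integrable by the Cauchy--Schwarz inequality. By Gronwall's inequality, $P$ is bounded. Since $|P|\ge2|p|$, so is $p$.

\emph{Step 5: proof of (iii).} For $U\in W^{n+1,2}$ put
$$u=U',\qquad\hat\al=U-\frac{tu}{\gamma+1},\qquad f^*(t,U,\dots,U^{(n+1)})=f_{\hat\al}(t,u,\dots,u^{(n)}).$$
Whenever (2-9) holds, $\hat\al'=(\gamma u-tu')/(\gamma+1)=O(t^{k-1})$, so $\hat\al=U(0)+O(t^k)$. By (2-5), replacing $\hat\al$ by the constant $U(0)$ then changes $\Phi$ by $O(1)$.

If $\al$ is solvable, Step 2 therefore applies to $U=\al+\int_0^tu$. Suppose instead that every $\al$ is obstructed. The derivation of (2-9) used only the term $t^{-2r}x_0^2$ of $B$, so Step 3 applies with $\al=U(0)$. In Step 4 the additional derivative $A_U$ is also $O(A)$, and the argument is unchanged. The reflection $U(t)\mapsto(-1)^{r+1}U(-t)$ at most replaces $\al$ by $-\al$ in $\Psi$, which does not affect the hypothesis.
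\end{proof}

\begin{remark}
Steps 3 and 4 use only finite energy and small variations with compact support. So (ii) also holds for $W^{n,2}$-local minimizers of finite energy, whichever derivatives are prescribed at the endpoints.
\end{remark}

\section{Solvability of the auxiliary equation}
Let $[\xi]=\lfloor\xi+\frac12\rfloor$ and $\|\xi\|=|\xi-[\xi]|$. A \emph{test} is an inequality
\begin{equation}
\big\|\psi+\lambda[\var]\big\|\le\eps,\tag{3-1}
\end{equation}
where $\var,\psi\in\Q[\al,s,s^{-1}]$ and $\lambda,\eps\in\Q[s,s^{-1}]$, with $\lambda\ge1$ and $0\le\eps\le\frac14$ for large $s$. Taking $\var=0$ gives the tests $\|\psi\|\le\eps$.

Fix a nonempty finite list of tests. For a given $\al$, we call $s\ge1$ a \emph{hit} if all the tests hold at $s$ and $\|\var\|\le\frac14$ in each of them. We call $s$ a \emph{near hit} if all the tests hold with $\eps$ replaced by $\eps+s^{-7}$.

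We first describe a program with one real register $V$, whose task is to show repeatedly that the current $s$ is not a hit. The program is a finite directed graph. Each edge has an increment, which is added to $V$. Each vertex has an interval, its \emph{window}, in which $V$ must lie.

Put $\mu=s^{-8}$. One vertex, the \emph{hub}, has window $[-\mu,\mu]$. For each test there is a separate route from the hub to itself, in three stages:
\begin{enumerate}
\item add an integer multiple of $\lambda$, and arrive in the window $[\lambda\var-\frac23\lambda,\lambda\var+\frac23\lambda]$;
\item add $\psi$ and then an integer, and arrive in the window $[\eps+3\mu,1-\eps-3\mu]$;
\item add an integer multiple of $\mu$, and arrive at the hub.
\end{enumerate}
Adding an integer multiple of $\chi$ means passing through one of two alternative vertices, which carry loops with increments $\chi$ and $-\chi$. Connecting edges have increment $0$.

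Choose an integer $D\ge1$ such that $|\lambda\var|+\lambda+|\psi|=o(s^D)$ for every test and every $\al$. Subdivide every edge into four edges, one of which keeps the increment. Give all remaining vertices the window $[-s^D,s^D]$. The resulting graph is bipartite, and any two vertices are joined by at most one edge.

Let $E=3D+25$. A \emph{run} is a path in the graph with numbers $s_i,V_i$ attached to its successive vertices, such that
\begin{equation}
0<s_{i+1}-s_i=O(s_i^{-E}),\qquad V_{i+1}=V_i+\chi_i(s_i)+O(s_i^{-E}).\tag{3-2}
\end{equation}
Here $\chi_i$ is the increment of the $i$-th edge, and the implied constants do not depend on $i$. Windows are evaluated at $s_i$.

\begin{lemma}
(i) If the set of hits is unbounded, there is no infinite run with $s_i\to\infty$ and every $V_i$ in its window.

(ii) Suppose that the set of near hits is bounded, and fix the constants in (3-2). Start at the hub with $V=0$ and $s$ large. Then edges can be chosen indefinitely so that, whatever the errors in (3-2), every $V_i$ lies in its window at distance at least $\mu(s_i)/4$ from the ends.
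\end{lemma}
\begin{proof}
Consider a run that stays in its windows. During $s^{D+9}$ steps, $s$ changes by $o(1)$. Each passage around a given loop moves $V$ by at least $\mu/2$ in a fixed direction, while $|V|=O(s^D)$. Hence the run returns to the hub within $O(s^{D+8})$ steps. Call the part between two visits a \emph{round}.

Increments and ends of windows have derivatives $O(s^D)$. So over any $O(s^{D+8})$ steps we may freeze $s$ at any value in its range and discard the errors in (3-2). The total error is $O(s^{3D+16-E})=o(\mu)$.

(i) Take a large hit, and freeze $s$ at it in a round whose range contains it. Suppose that stage 1 adds $j\lambda$. Then $|j-\var|\le\frac23+o(1)$, so $j=[\var]$ because $\|\var\|\le\frac14$. After stage 2 we have $\|V\|\le\eps+\mu+o(\mu)$, which is incompatible with the window.

(ii) Freeze $s$ at the start of a round. Some test has $\|\psi+\lambda[\var]\|>\eps+s^{-7}$, and we follow its route. In stage 1 add $[\var]\lambda$. In stage 2 add $\psi$ and the integer that brings $\psi+\lambda[\var]$ into $[0,1)$. In stage 3 add a multiple of $\mu$ that brings the predicted value of $V$ into $[-\mu/2,\mu/2]$. This takes $O(s^{D+8})$ steps. After the start, each predicted value lies at least $\mu/2$ inside its window, and the true value differs from it by $o(\mu)$.
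\end{proof}

We now realize this program by one equation of second order. The successive extrema of a solution will store the values of the register.

\begin{theorem}
From a list of tests one can compute $\Psi$ and $q$ such that $\al$ is obstructed if its set of hits is unbounded, and solvable if its set of near hits is bounded. The number $q$ and the degrees of $\Psi$ are bounded in terms of the number and degrees of the tests.
\end{theorem}
\begin{proof}
\emph{Step 1: the equation.} Let $N=E+D+1$ and $\del=s^{-N}$. Introduce a fast time $\theta$ by $ds/d\theta=\del$, and denote $d/d\theta$ by a dot. Put
$$x=g,\qquad y=\dot x=\del g',\qquad w=\dot y=\del(\del g')'.$$

Number the vertices $\ell=1,2,\dots$. Let $\sigma_\ell=\pm1$ according to the bipartition, and let $X_\ell=\sigma_\ell10^\ell$. The value $V$ at the vertex $\ell$ is represented by
\begin{equation}
x=X_\ell+\sigma_\ell s^{-D-1}V.\tag{3-3}
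\end{equation}
Let $x_\ell^\pm$ represent the ends of its window, and put $h_\ell=(x-x_\ell^-)(x_\ell^+-x)$. For large $s$ we have $x_\ell^\pm=X_\ell+o(1)$ and $h_\ell\le1$.

For an edge $e$ from $\ell$ to $\ell'$, with increment $\chi$, put
$$c_e^0=\tfrac12(X_\ell+X_{\ell'}),\qquad\rho_e=\tfrac12|X_\ell-X_{\ell'}|\ge55,\qquad c_e=c_e^0-\tfrac12\sigma_\ell s^{-D-1}\chi.$$
The numbers $c_e^0$ are distinct integers. The reflection $x\mapsto2c_e-x$ takes the representative of $V$ at $\ell$ to that of $V+\chi$ at $\ell'$. Define
\begin{align*}
H_e&=1-2\sigma_\ell y/\rho_e-\big((x-c_e^0)^2+y^2-\rho_e^2\big)^2,\\
S_e&=\del^{-2}(w+x-c_e)^2-H_e,\\
W_\ell&=h_\ell w^2-\del^2-\del^{-4}y^2,\\
\Psi&=s^2\prod_e(\del^{-2}S_e)\prod_\ell(\del^{-2}W_\ell).
\end{align*}
The factor $S_e$ allows half a turn of a harmonic oscillator centered at $c_e$. The factor $W_\ell$ allows the center to change near an extremum inside the window.

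\emph{Step 2: an approximate solution gives a run.} Let $g\in C^2$ satisfy $\Psi[g]=O(s)$. At every large time, some $|S_e|$ or some $|W_\ell|$ is at most $\del^2/2$. In the first case $H_e\ge-\frac12$, and
\begin{equation}
\big|\,|(x-c_e^0,y)|-\rho_e\big|\le1,\qquad\sigma_\ell y\le\tfrac34\rho_e,\qquad w=c_e-x+O(\del),\tag{3-4}
\end{equation}
where $\ell$ is the initial vertex of $e$. In the second case
\begin{equation}
h_\ell>0,\qquad|w|\ge\del/2,\qquad|y|\le\del^2|w|.\tag{3-5}
\end{equation}

Let $Z$ be the closed set of large times at which the second case occurs for some vertex. The closed sets of times at which the first case occurs are disjoint for different edges, since the $c_e^0$ are distinct. So each component of the complement of $Z$ belongs to a single edge $e$, say from $\ell$ to $\ell'$. On this component, $(x-c_e,y)$ rotates clockwise at unit angular speed, with error $O(\del)$ over bounded times. By (3-4) it cannot pass the direction $(0,\sigma_\ell)$. In particular the component is bounded.

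Discard a possible initial component. At both ends of any other component, (3-4) holds, and so does (3-5) for some vertex. Thus $y=O(\del^2)$ there, and that vertex is $\ell$ or $\ell'$. There are two possibilities.
\begin{itemize}
\item The component has length $O(\del)$. Then $|w|\ge1$ on it.
\item The component has length $\pi+O(\del)$. Then it leads from $\ell$ to $\ell'$, since the other half turn is forbidden, and it takes $x$ to $2c_e-x+O(\del)$. We call such a component \emph{long}.
\end{itemize}

On an interval that meets no long component, $x$ is bounded and $|w|\ge\del/2$. Since $w$ is continuous, $y$ is monotone there, with $|dy/ds|\ge\frac12$. Such an interval must be bounded, so there are infinitely many long components.

Between two consecutive long components, $y$ is monotone and is $O(\del^2)$ at both ends. Hence $s$ changes by $O(\del^2)$, $\theta$ by $O(\del)$, and $x$ by $O(\del^3)$. In particular the vertex does not change.

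Read $V_i$ from (3-3) at the start of the $i$-th long component. It lies in its window by (3-5). Since $s^{D+1}\del=s^{-E}$, (3-2) holds, and clearly $s_i\to\infty$. By Lemma 3.1(i), the set of hits is bounded.

\emph{Step 3: construction of an exact solution.} Suppose that the set of near hits is bounded. Let $K=2+\max_e\rho_e$. Start at the hub with $V=y=0$ and $s$ large, and choose edges according to Lemma 3.1(ii).

Assume that we are at $\ell$ with $|y|\le K\del^2$, and that the next edge $e$ leads to $\ell'$. Solve
\begin{equation}
w=c_e-x+\del\sqrt{H_e},\tag{3-6}
\end{equation}
so that $S_e=0$. We have $H_e\ge\frac12$ throughout the half turn. After time $\pi+O(\del)$ the solution would reach $y=0$, at the point $2c_e-x+O(\del)$. By Lemma 3.1(ii), this point lies between $x_{\ell'}^-$ and $x_{\ell'}^+$, at distance at least $s^{-D-9}/4$ from both. This distance is much larger than $\del$, so $W_{\ell'}>0$ there. After a quarter turn, on the other hand, $W_{\ell'}<0$.

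Stop at an intermediate zero of $W_{\ell'}$. At that time $|y|\le\del^2|w|<K\del^2$, the sign of $w$ is $\sigma_\ell$, and the sign of $y$ is $-\sigma_\ell$. Continue with
\begin{equation}
w=\sigma_\ell\sqrt{(\del^2+\del^{-4}y^2)/h_{\ell'}},\tag{3-7}
\end{equation}
so that $W_{\ell'}=0$ and $w$ is continuous. Since $|w|\ge\del$, the condition $|y|\le K\del^2$ lasts for time $O(\del)$. During this time $x$ and $x_{\ell'}^\pm$ move by $O(\del^2)$, so $h_{\ell'}\ge\del^2$ throughout.

The solution of (3-7) passes through $y=0$, where $|w|\le1$. It then reaches $|y|=K\del^2$, where $|w|\ge K$. For the following edge $e'$, the right side of (3-6) is $\sigma_\ell\rho_{e'}+o(1)$. So $w$ equals that right side at an intermediate time, and we switch to $e'$ at that time.

We are now at $\ell'$ with $|y|\le K\del^2$, and (3-2) holds with uniform constants. The construction therefore continues indefinitely. Each edge takes time $\pi+o(1)$, so we obtain $g\in C^2$ on a half-line with $\Psi[g]=0$.

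Finally, $x$ and $y$ are bounded. Equations (3-6) and (3-7), with $H_e\ge\frac12$ and $h_{\ell'}\ge\del^2$, give $w=O(\del^{-1})$ and $\dot w=O(\del^{-4})$. Thus $g''$ is locally Lipschitz, and $q=7N$ suffices.
\end{proof}

\section{A necessary and sufficient condition for regularity}
In this section $n\ge1$ is arbitrary. For an interval $I$, let $h_I$ be the polynomial of degree less than $2n$ that agrees with $u$ to order $n-1$ at both ends of $I$.

\begin{lemma}
From positive integers $n,R$ one can compute a rational $\eta(R)>0$ with the following property. Let $f\in\cP_n$ have degree and coefficients bounded by $R$. Let $u$ be a minimizer on $I\subseteq[-R,R]$, with $|I|\le\eta(R)$ and $|h_I^{(i)}|\le R$ on $I$ for $0\le i\le n$. Then $u^{(n)}$ is bounded on $I$.
\end{lemma}
\begin{proof}
The constants $C_0,C_1,\dots$ below are computable from $n$ and $R$. Let $\Omega=\{|t|\le R,\ |x_i|\le R+1\}$, and let $C_0$ bound $f$ and $|f_p|$ on $\Omega\times[-R,R]$. Then $F(u)\le F(h_I)\le C_0|I|$. Put $C_1=2C_0+C_0^2$.

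For $T\ge\sqrt{2C_1}$, to be chosen, let $\tilde f=f$ when $|p|\le T$, and
$$\tilde f=f|_{p=\pm T}+f_p|_{p=\pm T}\,(p\mp T)+(p\mp T)^2\qquad\text{when }\pm p>T.$$
Then $\tilde f\in C^1$, $\tilde f\le f$, and $\tilde f-p^2$ is convex in $p$. Hence $\tilde f\ge p^2-C_0|p|\ge\frac12(p^2-C_0^2)$ over $\Omega$.

Consider the functions $v$ with the boundary values of $u$ and $\int_I|v^{(n)}|^2\le(C_1+1)|I|$. This class contains $u$. If $\eta$ is small, $(t,v,\dots,v^{(n-1)})$ stays in $\Omega$ for each of its members. The functional $\tilde F$ defined by $\tilde f$ attains its minimum on the class.

Any minimizing $v$ has $\int_I|v^{(n)}|^2\le C_1|I|$, so the constraint is inactive. Thus (2-1) holds for $\tilde f$ along $v$. Since $|\tilde f_{x_i}|\le C(T)(1+|p|)$, with $C(T)$ computable, we get $|\tilde f_p-Q|\le1$ once $\eta$ is small in terms of $n,R,T$.

On a subset of $I$ of measure at least $|I|/2$ we have $|v^{(n)}|\le\sqrt{2C_1}$. There $|Q|\le C_2$, with $C_2$ independent of $T$. The Remez inequality states that
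$$\sup_I|Q|\le(4|I|/|Y|)^{\deg Q}\sup_Y|Q|$$
for measurable $Y\subseteq I$ of positive measure. It gives $|Q|\le8^nC_2$ on $I$, and consequently $2|v^{(n)}|\le8^nC_2+1+C_0$.

Choose $T$ larger than this last number, and then choose $\eta$. Every minimizing $v$ now has $|v^{(n)}|\le T$, so
$$\tilde F(u)\le F(u)\le F(v)=\tilde F(v).$$
Therefore $u$ is itself minimizing for $\tilde F$, and $|u^{(n)}|\le T$.
\end{proof}

Represent a function $u$ on $[a,b]$ by $(a,b,U)$, where $U(\theta)=u(a+(b-a)\theta)$. Let $\mathcal K_R$ be the set of triples with
$$|a|,|b|\le R,\qquad b-a\ge1/R,\qquad\sum_{i<n}U^{(i)}(0)^2+\int_0^1|U^{(n)}|^2\le R^2.$$
It is compact in $\R^2\times C^{n-1}[0,1]$. Arbitrarily fine finite nets in it can be computed: replace $U^{(n)}$ by its averages on equal subintervals, and round the finitely many remaining parameters.

Fix a bound on the degree of $f$. We define countably many functions of $(f,a,b,U)$, called \emph{certificates}, of two kinds.
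\begin{itemize}
\item Let $l\ge1$ be an integer, and let $R'$ be an integer above the degree bound. Divide $[a,b]$ into $l$ equal intervals $I$. Let $L$ be the maximum of $|a|$, $|b|$, the absolute values of the coefficients of $f$, and the numbers $\max_I|h_I^{(i)}|$ for $i\le n$. The certificate is $\min\{R'-L,\ \eta(R')-(b-a)/l\}$.
\item For $\zeta,\chi\in\Q[t]$, the certificate is $F_\zeta(u)-F\big(h_{[a,b]}+(t-a)^n(b-t)^n\chi\big)$, where
$$F_\zeta(u)=\int_a^b\Big(f(t,u,\dots,u^{(r)},\zeta)+f_p(t,u,\dots,u^{(r)},\zeta)\,(u^{(n)}-\zeta)\Big)dt.$$
\end{itemize}
The term containing $u^{(n)}$ has the form $\int G(t,u,\dots,z)z'\,dt$, with $G$ a polynomial. Using an antiderivative of $G$ in $z$, we can rewrite it as boundary terms plus the integral of a polynomial in $t,u,\dots,u^{(r)}$. Hence every certificate is jointly continuous in the coefficients of $f$ and the point of $\mathcal K_R$. For rational $f$, its values on the nets and a modulus of continuity on $\mathcal K_R$ are computable.

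\begin{theorem}
Let $n\ge1$. A polynomial $f\in\cP_n$ has the regularity property if and only if, for every positive integer $R$, there are finitely many certificates whose maximum is positive on $\mathcal K_R$. Consequently, every regularity set is a $G_\delta$ set, and the rational $f\in\cP_n$ with the regularity property form a $\Pi^0_2$ set.
\end{theorem}
\begin{proof}
By convexity, $F_\zeta(u)\le F(u)$. Moreover $\sup_\zeta F_\zeta(u)=F(u)$. To see this, first take $\zeta=u^{(n)}$ where $|u^{(n)}|\le T$ and $\zeta=0$ elsewhere, and let $T\to\infty$. Each of these functions is the almost everywhere limit of uniformly bounded rational polynomials.

Suppose that the condition holds. At a minimizer no certificate of the second kind is positive, so one of the first kind is. Lemmas 4.1 and 2.1 show that the minimizer is analytic.

Conversely, suppose that $f$ has the regularity property. If $u$ is a minimizer, it is analytic. The polynomials $h_I$ are then bounded in $C^n(I)$ uniformly in $I$, so a certificate of the first kind is positive.

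If $u$ is not a minimizer, there is an analytic $v$ with the same boundary values and $F(v)<F(u)$. Write $v=h_{[a,b]}+(t-a)^n(b-t)^n\chi_0$, and approximate $\chi_0$ in $C^n$ by rational polynomials. This gives a positive certificate of the second kind. By compactness, finitely many certificates suffice on $\mathcal K_R$.

For each $R$, the condition is open in the coefficients of $f$. This proves the $G_\delta$ assertion. For rational $f$, the minimum over $\mathcal K_R$ of a finite maximum of certificates is a computable number. So the condition for a given $R$, when true, is confirmed by a finite search. Finally, (1-2) is decidable by Tarski's theorem.
\end{proof}

\section{Regularity in polynomial families}
Theorems 2.3 and 3.2 associate with every list of tests, and every $n\ge4$, a rational polynomial family of order $n$ such that
\begin{equation}
\begin{aligned}
\text{hits unbounded}&\ \Longrightarrow\ f_\al\text{ has the regularity property},\\
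\text{near hits bounded}&\ \Longrightarrow\ f_\al\text{ lacks the regularity property}.
\end{aligned}\tag{5-1}
\end{equation}
It remains to choose the tests.

\begin{theorem}
Let $n\ge4$ and $m\ge1$. A set $G\subseteq\R^m$ is the regularity set of a real polynomial family of order $n$ if and only if it is a $G_\delta$ set. Moreover, there is one family with rational coefficients and $3m+1$ parameters from which every such $G$ is obtained by giving real values to $2m+1$ of the parameters.
\end{theorem}
\begin{proof}
Necessity is contained in Theorem 4.2. For sufficiency, use the parameters $\omega$ and $\al_j,\omega_j^-,\omega_j^+$ for $1\le j\le m$, with the tests
\begin{gather}
\|s\|\le s^{-7},\qquad\|s\omega-s^{-3}\|\le s^{-7},\tag{5-2}\\
\big\|\al_j/s-s\omega_j^--\tfrac18\big\|\le\tfrac18,\qquad\big\|s\omega_j^+-\al_j/s-\tfrac18\big\|\le\tfrac18.\tag{5-3}
\end{gather}

Write $G$ as a decreasing intersection of nonempty open sets. Cover each of these by closed cubes whose concentric doubles lie in that open set and form a point-finite family. List the cubes of all these covers as $Q_1,Q_2,\dots$. Each point of $G$ lies in $Q_i$ for infinitely many $i$. Each point outside $G$ lies in $2Q_i$ for only finitely many $i$.

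Write $\frac32Q_i=\prod_j[b_{ij}^-,b_{ij}^+]$. Choose integers $N_i\ge4$ such that $N_i^4$ divides $N_{i+1}$, $|b_{ij}^\pm|\le\sqrt{N_i}$, and the side of $Q_i$ is at least $4/N_i$. Set
$$\omega=\sum_iN_i^{-4},\qquad\omega_j^\pm=\sum_i\lfloor N_i^2b_{ij}^\pm\rfloor N_i^{-4}.$$
Then, modulo $1$,
\begin{equation}
N_i\omega\equiv N_i^{-3}+O(N_i^{-15}),\qquad N_i\omega_j^\pm\equiv b_{ij}^\pm/N_i+O(N_i^{-3}).\tag{5-4}
\end{equation}

If $\al\in Q_i$, the numbers $(\al_j-b_{ij}^-)/N_i$ and $(b_{ij}^+-\al_j)/N_i$ lie between $N_i^{-2}$ and $2N_i^{-1/2}$. By (5-4), $s=N_i$ is then a hit, provided $i$ is large. So each $\al\in G$ has an unbounded set of hits.

Now fix any $\al$, and let $s$ be a large near hit. By (5-2) there are integers $N,P$ with
$$s=N+O(N^{-7}),\qquad\omega=P/N+N^{-4}+O(N^{-8}).$$
Choose $i$ with $N_{i-1}^2\le N<N_i^2$, and put $\omega'=\sum_{l<i}N_l^{-4}$. Then
$$|\omega'-P/N|\le2N^{-4}+2N_i^{-4}<\frac1{NN_{i-1}^4}.$$
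The denominator of $\omega'$ divides $N_{i-1}^4$, so $\omega'=P/N$. Since $N_{i+1}^{-4}\le N^{-8}$, it follows that $N_i^{-4}-N^{-4}=O(N^{-8})$. For large $N$ this forces $N=N_i$.

Now (5-3) and (5-4) give $b_{ij}^--O(N_i^{-2})\le\al_j\le b_{ij}^++O(N_i^{-2})$ for every $j$. Thus $\al\in2Q_i$. If $\al\notin G$, this happens for only finitely many $i$, so the set of near hits is bounded. The theorem follows from (5-1).
\end{proof}

For the next result we use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma}: every computably enumerable set of integer tuples is a projection of the set of integer zeros of a polynomial with integer coefficients.

\begin{theorem}
The set of $f\in\cP_n$ with rational coefficients that have the regularity property is undecidable for each $n\ge4$. It is $\Pi^0_2$-complete for each $n\ge5$. Both statements remain true when the degree of $f$ is bounded by a suitable constant depending only on $n$.
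\end{theorem}
\begin{proof}
After introducing new unknowns, any Diophantine equation becomes a system in integers $\xi_0,\dots,\xi_l$ whose equations have the forms
$$c+\sum_jc_j\xi_j=0,\qquad c+\sum_jc_j\xi_j^2=0,$$
with integer coefficients. Indeed, $x=yz$ is equivalent to $(y+z)^2-y^2-z^2=(x+1)^2-x^2-1$.

Put $\var_j=s^{20j+10}$, $\tilde\var_j=s^{20j+20}$ and $e_j=\var_j-[\var_j]$. For each $j$ impose
\begin{equation}
\|\var_j\|\le s^{-1},\qquad\|s^2e_j\|\le s^{-6},\qquad\|\tilde\var_j-e_j^2\|\le s^{-6}.\tag{5-5}
\end{equation}
These are tests of the form (3-1). For the second take $\lambda=s^2$ and $\psi=-s^2\var_j$. For the third use
$$\tilde\var_j-e_j^2\equiv\tilde\var_j-\var_j^2+2\var_j[\var_j]\pmod1.$$
For each linear or quadratic equation of the system, impose respectively
\begin{equation}
\Big\|cs^{-2}+\sum_jc_j\var_j\Big\|\le s^{-6},\qquad\Big\|cs^{-4}+\sum_jc_j\tilde\var_j\Big\|\le s^{-6}.\tag{5-6}
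\end{equation}

At a large near hit, (5-5) gives integers $\xi_j=O(s)$ such that
$$\var_j\equiv\xi_js^{-2}+O(s^{-8}),\qquad\tilde\var_j\equiv\xi_j^2s^{-4}+O(s^{-6})\pmod1.$$
The numbers $s^{-2}(c+\sum c_j\xi_j)$ and $s^{-4}(c+\sum c_j\xi_j^2)$ are $o(1)$. By (5-6) they are therefore $O(s^{-6})$. The integers in parentheses must vanish, so $\xi$ solves the system.

Conversely, let $\xi$ be a solution. There are arbitrarily large $s$ with
\begin{equation}
\var_j\equiv\xi_js^{-2}+O(s^{-10}),\qquad\tilde\var_j\equiv\xi_j^2s^{-4}+O(s^{-10})\pmod1\tag{5-7}
\end{equation}
for all $j$. To find them, treat the powers $s^{10},s^{20},\dots$ in turn. A change of $s$ by $O(s^{1-10i})$ makes the $i$-th congruence exact, and disturbs the earlier ones by $O(s^{-10})$. These values of $s$ are hits when they are large.

By (5-1), the resulting Lagrangian of order $n\ge4$ has the regularity property exactly when the system is solvable. This proves undecidability.

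Now let $n\ge5$. Introduce one parameter $\al$, and add the test
$$\|\var_0-\al s^{-2}\|\le\tfrac23s^{-2}.$$
Let $f^*\in\cP_n$ be given by Theorem 3.2 and Theorem 2.3(iii), applied in order $n-1$.

Suppose that for every integer $a$ the system has a solution with $\xi_0=a$. For any real $\al$, take a solution with $\xi_0=[\al]$. Then (5-7) gives an unbounded set of hits. So every $\al$ is obstructed, and $f^*$ has the regularity property.

Suppose instead that no solution has $\xi_0=a$, for some integer $a$. A large near hit for $\al=a$ would give a solution with $|\xi_0-a|\le\frac23+o(1)$, which is impossible. So $\al=a$ is solvable, and $f^*$ lacks the property.

By the Davis--Putnam--Robinson--Matiyasevich theorem, every $\Pi^0_2$ set has the form
$$\{e:\text{ for every integer $a$, the system has a solution with }\xi_0=a,\ \xi_1=e\}$$
for one fixed system. Together with Theorem 4.2, this proves completeness.

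The input $e$ enters only as the constant term of the equation $\xi_1-e=0$. The same holds in the first part if we fix a system representing an undecidable computably enumerable set. So the number and degrees of the tests are bounded independently of $e$, and hence so is the degree of the Lagrangian.
\end{proof}

\begin{example}
By Theorem 5.1, there is a polynomial family of order four with one real parameter that has the regularity property exactly when the parameter is irrational. Another has it exactly at the Liouville numbers. In the second family, regularity holds for a residual set of parameters and fails for almost every parameter.
\end{example}

\begin{remark}
A countable union of semialgebraic sets is an $F_\sigma$ set, and the irrationals are not. Hence, for $n\ge4$ and large degree, no countable list of semialgebraic sufficient conditions on the coefficients covers all $f\in\cP_n$ with the regularity property.

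For $n\ge5$, the rational $f$ with the property cannot be computably enumerated. Hence every sound, computably axiomatized theory fails to prove the property for some rational $f\in\cP_n$ that has it.
\end{remark}

\section{Conclusion}
Theorems of Tonelli--Morrey type give conditions on a Lagrangian under which its minimizers are classical solutions. We have determined how complicated an exact condition must be, for polynomials satisfying (1-2) and one unknown function. From order four on, the dependence of regularity on the coefficients is restricted only by being $G_\delta$, and it is undecidable. From order five on, its exact arithmetical complexity is $\Pi^0_2$.

The orders $n\le3$ are not settled here, because the proof of Theorem 2.3 needs three continuous derivatives to control the auxiliary equation. We also do not know whether $\Pi^0_2$-completeness holds for $n=4$.

\begin{thebibliography}{99}
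\bibitem{Ar} V. I. Arnold, Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations, Funct. Anal. Appl. 4 (1970).
\bibitem{AMP} E. Asarin, O. Maler and A. Pnueli, Reachability analysis of dynamical systems having piecewise-constant derivatives, Theoret. Comput. Sci. 138 (1995), 35--65.
\bibitem{BM} J. M. Ball and V. J. Mizel, One-dimensional variational problems whose minimizers do not satisfy the Euler--Lagrange equation, Arch. Rational Mech. Anal. 90 (1985), 325--388.
\bibitem{BBM} J. Bernis, P. Bettiol and C. Mariconda, Higher order problems in the calculus of variations: Du Bois-Reymond condition and regularity of minimizers, J. Convex Anal. 27 (2020), 179--204.
\bibitem{CV85} F. H. Clarke and R. B. Vinter, Regularity properties of solutions to the basic problem in the calculus of variations, Trans. Amer. Math. Soc. 289 (1985), 73--98.
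\bibitem{CV86} F. H. Clarke and R. B. Vinter, Regularity of solutions to variational problems with polynomial Lagrangians, Bull. Polish Acad. Sci. Math. 34 (1986).
\bibitem{CV90} F. H. Clarke and R. B. Vinter, A regularity theory for variational problems with higher order derivatives, Trans. Amer. Math. Soc. 320 (1990), 227--251.
\bibitem{Da} A. M. Davie, Singular minimisers in the calculus of variations in one dimension, Arch. Rational Mech. Anal. 101 (1988), 161--177.
\bibitem{DL} J. Denef and L. Lipshitz, Decision problems for differential equations, J. Symbolic Logic 54 (1989), 941--950.
\bibitem{Kh} S. Khoramian, Generalizations of the Hilbert-Weierstrass Theorem and Tonelli-Morrey Theorem: the regularity of solutions of differential equations and optimal control problems, arXiv preprint, July 2021.
\bibitem{Ko} M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.
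\bibitem{Ma} Yu. V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.
\bibitem{Ri} D. Richardson, Some undecidable problems involving elementary functions of a real variable, J. Symbolic Logic 33 (1968), 514--520.
\bibitem{Ru} L. A. Rubel, A universal differential equation, Bull. Amer. Math. Soc. 4 (1981), 345--349.
\bibitem{Sa} A. V. Sarychev, First- and second-order integral functionals of the calculus of variations which exhibit the Lavrentiev phenomenon, J. Dynam. Control Systems 3 (1997), 565--588.
\bibitem{SLL} I. O. Shevchenko, J. Liu and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434.
\bibitem{SM} M. A. Sychev and V. J. Mizel, A condition on the value function both necessary and sufficient for full regularity of minimizers of one-dimensional variational problems, Trans. Amer. Math. Soc. 350 (1998), 119--133.
\end{thebibliography}

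\end{document}
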